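# Universal Compressed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed maximum likelihood (CML) fits a model to a summary of the sample. We ask what it costs to choose the summary before the model is known. For models over $[N]$ that have an $\varepsilon$-cover with crossing number $s$, the best compressor needs
$$\Theta\big(s\log^{3/2}(1/\varepsilon)/\varepsilon^2\big)$$
observations whenever $s/\varepsilon\le N\le 2^{\mathrm{poly}(1/\varepsilon)}$. This improves the earlier bound $\mathcal O(s\log N/\varepsilon^3)$. The lower bound covers every randomized function of the whole sample, and separates CML from minimum-distance estimation. Over the real line, no compressor works at any sample size. More generally, a set system admits compressors that make maximum likelihood accurate in every model if and only if its Littlestone dimension is finite.

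## 1. Introduction

Maximum likelihood (ML) rewards a distribution for everything it explains, including the accidents of the sample. A Gaussian mixture, for example, can make its likelihood arbitrarily large by collapsing one component onto an observation. A natural remedy is to hide such accidents and show the likelihood only a summary of the data.

### 1.1. Statistical Guarantees of CML

Building on Orlitsky et al. (2004) and Acharya et al. (2017), Hao & Orlitsky (2021) developed this remedy into *compressed maximum likelihood*. A *compressor* is a possibly randomized map $\varphi$ of the sample $X^n$. Given $y=\varphi(X^n)$, the CML estimator maximizes the likelihood $L_y(p)$ of $y$ over a model $\mathcal P$.

One of their main applications is density estimation. A class has *crossing number* at most $s$ if the difference of any two members changes sign at most $s$ times. Call a model *$(s,\varepsilon)$-structured* if each of its members is within $\ell_1$-distance $\varepsilon$ of one such class. For these models over $[N]$, with $N\ge s/\varepsilon$, they showed that ML applied to sample quantiles attains $\ell_1$-error $\mathcal O(\varepsilon)$ from $\mathcal O(s\log N/\varepsilon^3)$ observations. The minimum-distance method needs only $\mathcal O(s/\varepsilon^2)$, even over $\mathbb R$ (Devroye & Lugosi, 2001).

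### 1.2. Universal Compressors

The quantile compressor does not depend on the model, so the data can be summarized once and any structured model fitted later. We make this property the object of study.

**Definition 1.** A compressor is *universal* for a family of models, with error $\alpha$ under a pseudo-metric $d$, if the following holds for every model $\mathcal P$ in the family and every $p\in\mathcal P$. With probability at least $2/3$ under $p$, every maximizer of $L_y$ over $\mathcal P$ is within distance $\alpha$ of $p$.

Let $n_K(N,s,\varepsilon)$ be the least sample size at which some compressor is universal for the $(s,\varepsilon)$-structured models over $[N]$, with $\ell_1$-error $K\varepsilon$. Our question is: *when do universal compressors exist, and how many observations does the best one need?*

Without universality the question is easy. Suppose an estimator $\tilde p$ has error at most $\alpha$ with probability $2/3$ on a known separable model. Take a maximal family $(p_j)$ in the model with pairwise distances above $2\alpha$. Report the index of the $p_j$ within $\alpha$ of $\tilde p$ if there is one, otherwise that of the first $p_j$ within $3\alpha$, and otherwise a failure symbol. Index $j$ has probability at least $2/3$ under $p_j$, and at most $1/3$ under any member farther than $4\alpha$ from $p_j$. Hence CML has error at most $8\alpha$ with probability $2/3$.

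## 2. Main Results

### 2.1. Compression from Low Information

Our compressors come from one construction. Let $Y$ be generated from the sample $Z$ by a channel with density $w(y\mid z)$ relative to a measure $\nu$, and put $w_p(y):=\mathbb E_p\,w(y\mid Z)$. Let $\hat p$ be the empirical distribution. We use three conditions, each required for all $p$.

**Boundedness** $\Pr_p\big(w(Y\mid Z)>m\,w_p(Y)\big)\le\gamma$.

**Decodability** A fixed map $\mathcal A$ satisfies $\Pr_p\big(d(\mathcal A(Y),\hat p)>\alpha\big)\le\gamma$.

**Concentration** $\Pr_p\big(d(\hat p,p)>\alpha\big)\le\delta$.

**Theorem 1.** *Under these conditions there is a compressor with the following property. For every $p$ and $\beta\in(0,1]$, with probability at least $1-2\gamma-m\delta/\beta$, every distribution $q$ whose likelihood is at least $\beta$ times that of $p$ satisfies $d(p,q)\le4\alpha$.*

*Proof.* Draw $Y$, and then draw $U$ uniformly from $(0,w(Y\mid Z))$. Output $(Y,U)$ if $d(\mathcal A(Y),\hat p)\le\alpha$, and a failure symbol otherwise. Relative to $\nu$ times Lebesgue measure, the likelihood of $(y,u)$ is
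$$L_{y,u}(q)=\Pr_q\big(w(y\mid Z)>u,\ d(\mathcal A(y),\hat p)\le\alpha\big).$$
By concentration, $L_{y,u}(q)>\delta$ implies $d(q,\mathcal A(y))\le2\alpha$. So the conclusion holds whenever $L_{y,u}(p)>\delta/\beta$.

With probability at least $1-2\gamma$, the output lies in $\{(y,u):0<u\le m\,w_p(y)\}$. This set has measure $m$, so its part where $L_{y,u}(p)\le\delta/\beta$ has probability at most $m\delta/\beta$. □

The last step is the counting argument of Acharya et al. (2017) and Hao & Orlitsky (2021), with measure in place of cardinality. The variable $U$ is that of slice sampling (Neal, 2003), and boundedness is a form of approximate max-information (Dwork et al., 2015a).

### 2.2. Sample Complexity of CML

**Discrete distributions** Sections 4 and 5 show that for fixed $K\ge5$, small $\varepsilon$, and $5\le s\le N$,
$$\frac{s}{\varepsilon^2}\log^{3/2}\!\Big(2+\frac Ns\wedge\frac1\varepsilon\Big)\ \lesssim\ n_K(N,s,\varepsilon)\ \lesssim\ \frac{s}{\varepsilon^2}\log^{3/2}\!\Big(2+\frac Ns\wedge\frac{\log N}\varepsilon\Big).$$
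The bounds match for all $N\le2^{\mathrm{poly}(1/\varepsilon)}$.

The upper bound borrows the noisy binary tree of private counting (Dwork et al., 2010; Chan et al., 2011). As in Dwork et al. (2015b), the tree is built over a data-dependent partition.

The exponent $3/2$ also appears in the lower bound of Bairaktari et al. (2026) for private counting, and the tree induction in our Lemma 4 is inspired by theirs. Their theorem does not apply here. A compressor is not required to be private, and is required to separate only structured pairs, so it may be a hash that yields no estimate of the distribution function. We derive regularity from the success of ML itself, and build the structured alternatives from the discrete Hilbert transform.

**Continuous distributions** Section 6 proves that $n_K(N,s,\varepsilon)=\Omega(\log^*N)$ as $N\to\infty$, already for $s=1$. Thus no universal compressor exists over $\mathbb R$.

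This is consistent with the continuous estimator of Hao & Orlitsky (2021), whose likelihood is conditioned on a second sample from $p$. Our result shows that some such departure from plain CML is unavoidable.

**General set systems** For a family $\mathcal F$ of sets, let $d_{\mathcal F}(p,q):=\sup_{F\in\mathcal F}|p(F)-q(F)|$. Uniform estimation under $d_{\mathcal F}$ is governed by the VC dimension. Section 7 shows that universal CML is governed by the Littlestone dimension.

The closest precedents concern private learning (Alon et al., 2019; Ghazi et al., 2021) and low-information learning (Livni & Moran, 2020; Pradeep et al., 2022). Our use of Ramsey's theorem follows Alon et al. (2019).

## 3. Preliminaries

**General notation** Logarithms are natural, $\log^*$ is the iterated logarithm, and $a\wedge b:=\min\{a,b\}$. Over a countable domain every compressor has a density $w(y\mid x^n)$ relative to some measure $\nu$, and $L_y(p)=\mathbb E_p\,w(y\mid X^n)$. Randomness shared with the estimator is treated as part of $y$. Our lower bounds use only compact models, where maximizers exist.

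**Function norms** Let $\|f\|_{\mathcal A_s}$ be the maximum of $|\sum_{i\in U}f(i)|$ over unions $U$ of at most $s$ intervals. If distributions $p,q$ cross at most $s$ times, then $\|p-q\|_1=2\|p-q\|_{\mathcal A_s}$. Hence in an $(s,\varepsilon)$-structured model,
$$\|p-q\|_1\le2\|p-q\|_{\mathcal A_s}+4\varepsilon.\tag{1}$$

**VC inequality** If $\mathcal F$ has VC dimension $v$, then $\mathbb E\,d_{\mathcal F}(\hat p,p)=\mathcal O(\sqrt{v/n})$, and $d_{\mathcal F}(\hat p,p)$ exceeds its mean by $t$ with probability at most $e^{-2nt^2}$ (Devroye & Lugosi, 2001). For the $\mathcal A_s$-norm, $v\le2s$.

**Mutual information** The variable $\log(w(Y\mid Z)/w_p(Y))$ has mean $I(Z;Y)$, and its negative part has mean at most $1$. By Markov's inequality, $I(Z;Y)\le I_0$ gives boundedness with $m=e^{10(I_0+1)}$ and $\gamma=0.1$.

**Hilbert's inequality** The matrices with entries $1/(i-j+\frac12)$ and $\mathbb 1_{i\ne j}/(i-j)$ have operator norm at most $\pi$, since both are Toeplitz with symbols bounded by $\pi$.

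## 4. Structured Discrete Distributions

Let $\varepsilon\in(0,1)$ and $\Lambda:=\log\big(2+\frac Ns\wedge\frac{\log N}{\varepsilon}\big)$.

**Theorem 2.** *For some $n=\mathcal O(s\Lambda^{3/2}/\varepsilon^2)$, one compressor is universal for all models over $[N]$, with $\mathcal A_s$-error $\varepsilon/2$. In particular, $n_5(N,s,\varepsilon)=\mathcal O(s\Lambda^{3/2}/\varepsilon^2)$.*

### 4.1. Compressor

We describe a channel to which Theorem 1 applies. Fix a small absolute constant $c$, then a large one $C$, and set
$$n:=Cs\Lambda^{3/2}/\varepsilon^2,\qquad\tau:=c\varepsilon/s,$$
rounding $n$ up so that the batches below have integer sizes. The first half of the sample determines a partition of $[N]$ into intervals, called *cells*. The second half estimates their masses.

**Partition** If $N/s\le(\log N)/\varepsilon$, the cells are the singletons. Otherwise we use a binary search over depths, in the manner of van Emde Boas (1975).

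Let $R\ge1$ be least with $2^{2^R}\ge N$, so that $R=\mathcal O(\Lambda)$. Place $[N]$ on the leaves of a binary tree of depth $2^R$. Each point has a *current ancestor*, initially the root. Round $r=1,\dots,R$ uses a fresh batch of $n':=n/(2R)$ observations.

1. Each point *queries* its ancestor lying $2^{R-r}$ levels below its current one. Let $A_u$ be the set of points querying node $u$. These sets partition $[N]$.
2. Let $t_u$ be the empirical mass of $A_u$ in the batch, clipped to $[\tau,2\tau]$. Independently for each $u$, *select* $u$ with probability $\sin^2\vartheta_u$, where $\vartheta_u:=\frac\pi2(t_u/\tau-1)$.
3. Each point that queried a selected node makes it its current ancestor.

Cut $[N]$ at the two ends and the midpoint of the root and of every selected node. Each round selects at most $1/\tau$ nodes, so there are $\mathcal O(R/\tau)$ cells.

**Noisy masses** In either case, pad the list of cells to length $s2^J$, where $J$ is fixed in advance and $J+1=\mathcal O(\Lambda)$. Regard the cells as the leaves of $s$ binary trees of depth $J$. For every node, release its empirical mass in the second half-sample plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma:=c\varepsilon/(s(J+1))$.

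The channel output $Y$ consists of all selections and noisy masses.

### 4.2. Typical Events

The next two lemmas concern the nontrivial partition. Put $\kappa:=n'\tau$, and note that $\kappa=\Omega(C\sqrt\Lambda/\varepsilon)$ and $\log\kappa=\mathcal O(\Lambda+\log C)$.

**Lemma 1.** *The non-singleton cells of $p$-mass above $4\tau$ have expected total mass at most $Re^{-\kappa/2}$.*

*Proof.* Each selected node either contains a given cell or is disjoint from it. By induction, all points of a cell have the same current ancestor in every round. If they move in every round, their final ancestor is the parent of a leaf, and the cell is a singleton.

Otherwise, consider the last round in which they stay. The later moves total one level less than that round's step. So the nodes they queried in that round are children of their final ancestor. Since we cut at its midpoint, they all queried the same node $u$. Thus the cell lies in a set $A_u$ that was not selected.

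By the Chernoff bound, a set with $p(A_u)>4\tau$ is left unselected with probability at most $e^{-\kappa/2}$. Summing over the sets and rounds proves the lemma. □

**Lemma 2.** *Given the earlier rounds, the selections of one round carry $\mathcal O(\log\kappa/(\tau\kappa))$ information about its batch.*

*Proof.* The selection bits are independent given the batch, so it suffices to add their individual informations. Write $p_u:=p(A_u)$.

If $p_u\le\tau/10$, then $u$ is selected with probability $P\le(ep_u/\tau)^\kappa$. The bit has entropy at most
$$2\sqrt P\le(20p_u/\tau)(e/10)^{\kappa/2}.$$
These terms sum to $\mathcal O(1/(\tau\kappa))$.

If $p_u>\tau/10$, write the information as $\mathrm{Ent}(\sin^2\vartheta_u)+\mathrm{Ent}(\cos^2\vartheta_u)$, where
$$\mathrm{Ent}(W):=\inf_{a>0}\mathbb E[W\log(W/a)-W+a].$$
Let $B$ be $\sin\vartheta_u$ or $\cos\vartheta_u$. Its variance is at most $v:=(\pi/2)^2p_u/(\tau\kappa)$, and $v\ge1/(5\kappa)$. Take $\sqrt a=\mathbb EB+\sqrt v$, so that $B^2/a\le5\kappa$. The elementary bound
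$$t\log t-t+1=\mathcal O\big((1+\log_+t)(\sqrt t-1)^2\big)$$
gives $\mathrm{Ent}(B^2)=\mathcal O(\log\kappa)\,\mathbb E(B-\sqrt a)^2=\mathcal O(v\log\kappa)$. Now sum over $u$. □

### 4.3. Guarantees of CML

We verify the conditions of Theorem 1 with $\alpha=\varepsilon/8$ and $\gamma=0.1$.

**Decodability** A union of at most $s$ intervals of cells is the disjoint union of its maximal tree nodes, of which there are at most $2s(J+1)$. Estimate its mass by adding their noisy masses. There are $e^{\mathcal O(s(J+1))}$ such unions, so the largest absolute noise has expectation $\mathcal O(\sigma s(J+1))=\mathcal O(c\varepsilon)$.

Choose the distribution on the cells that is uniformly closest to these estimates. It is within twice the largest noise of the empirical cell distribution. Let $\mathcal A(Y)$ place each cell's estimated mass at the cell's left endpoint.

A union of $s$ intervals of $[N]$ splits at most $2s$ cells, none of them singletons. Lemma 1 and the VC inequality therefore give
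$$\mathbb E\|\mathcal A(Y)-\hat p\|_{\mathcal A_s}\le\mathcal O\big(c\varepsilon+\sqrt{s/n}\big)+8s\tau+Re^{-\kappa/2}\le\alpha/10.$$
For the singleton partition the last two terms are absent. Markov's inequality yields decodability.

**Concentration** By the VC inequality we may take $\delta=e^{-n\alpha^2/2}$.

**Boundedness** The variances of the empirical node masses sum to at most $2(J+1)/n$. Given the partition, the noisy masses thus carry at most $(J+1)/(n\sigma^2)$ information. All batches are independent, so the chain rule and Lemma 2 give
$$I(X^n;Y)=\mathcal O\Big(\frac{R^2s^2\log\kappa+s^2(J+1)^3}{n\varepsilon^2}\Big)=\mathcal O\Big(\frac{\log C}{C^2}\Big)\cdot n\varepsilon^2.$$

**Summary** For large $C$ we obtain $m\delta\le0.1$. Theorem 1 gives $\mathcal A_s$-error $\varepsilon/2$ with probability at least $0.7$, and (1) gives $\ell_1$-error $5\varepsilon$ in structured models. This proves Theorem 2. □

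## 5. Optimality Among All Compressors

**Theorem 3.** *For each $K\ge1$ there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $5\le s\le N$,*
$$n_K(N,s,\varepsilon)\ge\frac{cs}{\varepsilon^2}\log^{3/2}\Big(2+\frac Ns\wedge\frac1\varepsilon\Big).$$

The idea is that wherever CML succeeds, the log-likelihood must have a small slope. Otherwise a wrong distribution could use its $\varepsilon$ of slack to overtake the true one. But a likelihood with a small slope cannot rule out all structured alternatives.

In this section $C$ denotes constants depending only on $K$. Fix a universal compressor. Let $k:=\lfloor s/5\rfloor$, let $M=2^J$ be the largest power of two not exceeding $(N/k)\wedge(1/\varepsilon)$, and let $T:=kM$.

The class of all distributions over $[s]$ is structured, so the classical minimax bound for that class gives $n\ge s/(C\varepsilon^2)$. We may therefore assume that $J$ exceeds a large constant.

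### 5.1. Hard Models

For $u\in\mathbb R^T$, write $|u|_r:=(T^{-1}\sum_i|u_i|^r)^{1/r}$ for the normalized norms. Let $Q:=[-3,3]^T$ and $\Omega:=[-1,1]^T$, and consider the distributions
$$p_\theta(i):=e^{\theta_i-\psi(\theta)},\quad i\in[T],\qquad\psi(\theta):=\log\sum_ie^{\theta_i}.$$
On $Q$, all probabilities lie in $[e^{-6}/T,e^6/T]$. The mean value theorem gives, for $\theta,\theta'\in Q$,
$$e^{-6}\min_{t\in\mathbb R}|\theta-\theta'-t\mathbf 1|_1\le\|p_\theta-p_{\theta'}\|_1\le e^{13}|\theta-\theta'|_1.\tag{2}$$
Set $\rho:=e^{-13}\varepsilon$, $A:=2e^6(K+2)$, and $a:=A\varepsilon M/J$.

Let $H$ be the $M\times M$ matrix with entries $H_{ix}=1/(i-x+\frac12)$. Split $[T]$ into $k$ consecutive blocks of length $M$, and define
$$V:=\{a(\sigma_1He_{x_1},\dots,\sigma_kHe_{x_k}):\sigma_j=\pm1,\ x_j\in[M]\},$$
$$v_0(i):=2A\varepsilon i/T,\qquad V':=V\cup\{\pm v_0\}.$$

Every $v\in V'$ satisfies
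$$\|v\|_\infty\le1,\qquad\min_t|v-t\mathbf 1|_1\ge A\varepsilon/2.\tag{3}$$
For $\pm v_0$ this is a direct calculation. For $v\in V$, the first bound follows from $2a\le2A/J$. For the second, each column of $H$ contains, with a common sign, the values $1/(d+\frac12)$ for $0\le d<M/2$. Pairing $d$ with $d+M/4$ shows that $\|He_x-t\mathbf 1\|_1\ge\log(M/4)-1\ge J/2$ for all $t$.

For $\theta\in\Omega$, call $\theta'\in Q$ a *rival* of $\theta$ if $|\theta'-\theta-v|_1\le\rho$ for some $v\in V'$. Let $\mathcal P_\theta$ consist of $p_\theta$ and the distributions of its rivals.

This model is $(s,\varepsilon)$-structured. Indeed, by (2) it is $\varepsilon$-covered by $\{p_{\theta+v}:v\in V'\cup\{0\}\}$. The difference of two members of the cover has the sign of $v-v'-t\mathbf 1$ for some $t$. On each block this is a ratio of polynomials in $i$ of degree at most two. So there are at most $4k+(k-1)\le s$ sign changes.

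Write $L_y(\theta):=L_y(p_\theta)$, and define
$$S_y:=\{\theta\in\Omega:L_y(\theta)>L_y(\theta')\text{ for every rival }\theta'\text{ of }\theta\}.$$
By (2) and (3), every rival distribution is more than $K\varepsilon$ from $p_\theta$. Universality thus implies
$$\Pr_\theta(\theta\in S_Y)\ge2/3\qquad\text{for all }\theta\in\Omega,\tag{4}$$
where $Y$ is the compressor's output. Since $V'=-V'$, no two points of $S_y$ are rivals of each other.

### 5.2. Regularity of the Likelihood

Fix $y$ with $S_y\ne\emptyset$, and drop it from the notation. Then $L$ is smooth and positive. Define the norm
$$\|h\|_\star:=\max\{|h|_2/\rho,\ \|h\|_\infty\}.$$

**Lemma 3.** *There is a Lipschitz function $G$ on $Q$ with $0\le G\le L$ and $G=L$ on $S$, such that almost everywhere and for all $h$,*
$$|\partial_hG|\le Cn\varepsilon^2\|h\|_\star L.$$

*Proof.* Let $\ell:=\log L$. The function $\ell+n\psi$ is the logarithm of a nonnegative combination of exponentials of linear functions, so it is convex. The Hessian of $\psi$ on $Q$ is at most $e^6/T$ times the identity. Hence on $Q$,
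$$\ell(\theta')\ge\ell(\theta)+\langle\nabla\ell(\theta),\theta'-\theta\rangle-Cn|\theta'-\theta|_2^2.\tag{5}$$

Let $\theta\in S$ and $\|h\|_\star\le1$. Choose the sign for which $\langle\nabla\ell(\theta),\pm v_0\rangle\ge0$. The point $\theta\pm v_0+h$ is a rival of $\theta$, so (5) gives $\langle\nabla\ell(\theta),h\rangle\le Cn\varepsilon^2$. Applying (5) again, with $\Gamma:=Cn\varepsilon^2\ge1$, we get
$$L(\theta')\ge L(\theta)e^{-\Gamma(r+r^2)}\quad\text{for }\theta\in\bar S,\ \theta'\in Q,\ r=\|\theta'-\theta\|_\star.\tag{6}$$

With the same meaning of $r$, define
$$G(\theta'):=\max_{\theta\in\bar S}L(\theta)e^{-2\Gamma(r+r^2)}.$$
This function is Lipschitz. By (6), it is at most $L$ and equals $L$ on $S$.

At a point of differentiability, let $r$ be the distance to a maximizing $\theta$. Keeping that $\theta$ fixed while moving in the directions $\pm h$ shows that $|\partial_hG|\le2\Gamma(1+2r)\|h\|_\star G$. By (6), $G\le e^{-r}L$ at this point. Since $1+2r\le2e^r$, the lemma follows. □

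### 5.3. A Tree Inequality

Consider a finite full binary tree whose internal nodes $u$ carry vectors $b_u$. A path adds $b_u$ when it moves to one child of $u$, and $-b_u$ when it moves to the other. The total along a root-to-leaf path is a *leaf sum*.

**Lemma 4.** *Let $\mu\ge0$ be Lipschitz with compact support, and let $D$ be bounded and $1$-Lipschitz in $|\cdot|_1$. Then*
$$\int\min_{\text{leaf sums }v}D(\theta+v)\,\mu(\theta)\,d\theta\le\int D\mu+\frac12\sum_u2^{-\mathrm{depth}(u)}|b_u|_1\int|\partial_{b_u}\mu|.$$

*Proof.* Set $g_u:=D$ at the leaves. At an internal node with vector $b$ and children $u_\pm$, set
$$g_u(\theta):=g_{u_+}(\theta+b)\wedge g_{u_-}(\theta-b).$$
All these functions are $1$-Lipschitz, and the one at the root is the minimum in the lemma. For $g=g_u$, a change of variables gives
$$\int[2g(\theta)-g(\theta+b)-g(\theta-b)]\mu(\theta)\,d\theta=\int[g(\theta+b)-g(\theta)][\mu(\theta+b)-\mu(\theta)]\,d\theta,$$
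which is at most $|b|_1\int|\partial_b\mu|$. Also $g(\theta-b)\le g_{u_+}(\theta)$ and $g(\theta+b)\le g_{u_-}(\theta)$. Therefore
$$\int g_u\mu\le\frac12\int(g_{u_+}+g_{u_-})\mu+\frac12|b|_1\int|\partial_b\mu|.$$
Iterating from the root proves the lemma. □

We now express $V$ as a set of leaf sums. For each dyadic interval $I\subseteq[M]$ with $|I|\ge2$, let $h_I$ equal $1/|I|$ on its left half, $-1/|I|$ on its right half, and $0$ elsewhere. Together with $h_0:=\mathbf 1/M$, these are the orthogonal *Haar vectors*.

Adding $\pm h_I$ to the uniform distribution on $I$ gives the uniform distribution on one of its halves. Starting with $\pm h_0$ and halving $J$ times therefore produces exactly the vectors $\pm e_x$. Apply $aH$, and treat the $k$ blocks in succession. The leaf sums of the resulting tree are exactly $V$.

Its node vectors are the vectors $b=aHh$, with $h$ a Haar vector, placed in one block. The total weight $\sum2^{-\mathrm{depth}(u)}$ of the nodes carrying $b$ is $\lambda_b:=|\mathrm{supp}\,h|/M$.

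**Lemma 5.** *For these vectors and any choice of signs,*
$$|b|_1\le\frac{C\varepsilon}{kJ},\qquad\Big\|\sum_b\pm\lambda_bb\Big\|_\star\le\frac C{\sqrt J},\qquad\sum_b\lambda_b\|b\|_2\le\frac{Ck}J.$$

*Proof.* Let $h$ have support $I$. Hilbert's inequality gives $\|Hh\|_2\le\pi|I|^{-1/2}$. By Cauchy–Schwarz, the coordinates within distance $2|I|$ of $I$ contribute $\mathcal O(1)$ to $\|Hh\|_1$. Other coordinates $i$ exist only if $h$ sums to zero, and there $|(Hh)_i|=\mathcal O(|I|/\mathrm{dist}(i,I)^2)$. Thus $\|Hh\|_1=\mathcal O(1)$ and $|b|_1=\mathcal O(a/T)$, which is the first claim.

In one block, $f:=\sum_h\pm(|\mathrm{supp}\,h|/M)\,h$ is a sum of $J+1$ orthogonal vectors with entries $\pm1/M$. So $\|f\|_2^2=(J+1)/M$ and $\|f\|_\infty\le(J+1)/M$. The absolute row sums of $H$ are $\mathcal O(J)$. Hence
$$\Big|\sum_b\pm\lambda_bb\Big|_2\le\frac{\pi a\sqrt{J+1}}M\le\frac{C\varepsilon}{\sqrt J},\qquad\Big\|\sum_b\pm\lambda_bb\Big\|_\infty\le C\varepsilon J\le CJ2^{-J}.$$
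This proves the second claim.

Finally, the weights at each scale of each block sum to one. So $\sum_b\lambda_b\|b\|_2\le Cka\sum_{j\ge0}2^{-j/2}\le Ck/J$, because $\varepsilon M\le1$. □

### 5.4. Proof of Theorem 3

We use the standard van Trees prior $\xi(\theta):=\prod_i\cos^2(\pi\theta_i/2)$ on $\Omega$. It is a probability density whose Fisher information matrix is $\pi^2$ times the identity, so $\int|\partial_b\xi|\le\pi\|b\|_2$.

Fix $y$ with $S=S_y\neq\emptyset$. Apply Lemma 4 with $\mu:=\xi G$, extended by zero, and
$$D(\theta):=\rho\wedge\inf_{\theta'\in S}|\theta-\theta'|_1.$$
Since $S$ contains no two rivals, $D(\theta+v)=\rho$ for all $\theta\in S$ and $v\in V$. Also $D=0$ on $S$, and $D\le\rho$ everywhere.

At each point, choose the signs in Lemma 5 to agree with those of the $\partial_bG$. Lemma 3 then gives $\sum_b\lambda_b|\partial_bG|\le Cn\varepsilon^2L/\sqrt J$ almost everywhere. Therefore
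$$\rho\int_{S_y}\xi L_y-\rho\int_{\Omega\setminus S_y}\xi L_y\le\frac{C\varepsilon}{kJ}\int_\Omega L_y\Big(\frac{n\varepsilon^2}{\sqrt J}\,\xi+\sum_b\lambda_b|\partial_b\xi|\Big).$$
This also holds when $S_y$ is empty. Integrate over $y$, using $\int L_y(\theta)\,d\nu(y)=1$, inequality (4), and the last claim of Lemma 5:
$$\frac\rho3\le\frac{C\varepsilon}{kJ}\Big(\frac{n\varepsilon^2}{\sqrt J}+\frac kJ\Big)=C\varepsilon\Big(\frac{n\varepsilon^2}{kJ^{3/2}}+\frac1{J^2}\Big).$$
Since $\rho=e^{-13}\varepsilon$ and $J$ is large, $n\ge kJ^{3/2}/(C\varepsilon^2)$. □

## 6. Structured Continuous Distributions

We next show that the dependence on the domain cannot be removed.

**Theorem 4.** *Let $s,K\ge1$, $\varepsilon\le1/2$, and $K\varepsilon\le1$. Then*
$$n_K(N,s,\varepsilon)\ge\tfrac13\big(\log^*N-\log^*(1/\varepsilon)\big)-\mathcal O(1).$$
*For the $(s,\varepsilon)$-structured density models over $\mathbb R$, no compressor is universal with $\ell_1$-error $K\varepsilon$, whatever the sample size.*

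The second claim follows from the first. For densities that are constant on the intervals $(i-1,i]$, the position of an observation within its interval is independent noise. So a compressor over $\mathbb R$ induces one over every $[N]$, with the same output laws.

For the first claim, call $p,q$ *separated* if they are uniform on two subsets of $[N]$, one lying entirely to the left of the other. We use only the following consequence of universality.

**(∗)** For all separated $p,q$, with probability at least $2/3$ under $p$, we have $L_y(p)>L_y(q')$ for every distribution $q'$ with $\|q'-q\|_1\le\varepsilon$.

Indeed, $p$ and these $q'$ form a $(1,\varepsilon)$-structured model, and $\|p-q'\|_1>1\ge K\varepsilon$.

### 6.1. Embedding in Hilbert Space

Discard the outputs where $w(y\mid\cdot)$ vanishes, and rescale $\nu$ so that $\max_{x^n}w(y\mid x^n)=1$ for every $y$. Each function $w(\cdot\mid x^n)$ then lies in the unit ball of $L^2(\nu)$. Write $L(p)$ for the vector $y\mapsto L_y(p)$, and put $\zeta:=(\varepsilon/2n)^n$.

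**Lemma 6.** *Under (∗), separated $p,q$ satisfy $\|L(p)-L(q)\|^2\ge\zeta/9$.*

*Proof.* Given $y$, pick $x^n$ with $w(y\mid x^n)=1$. Let $q'$ be the mixture of $q$ and the empirical distribution of $x^n$, with weight $\varepsilon/2$ on the latter. Then $\|q'-q\|_1\le\varepsilon$ and $L_y(q')\ge\zeta$.

By (∗), the set $E:=\{y:L_y(p)>\max\{L_y(q),\zeta\}\}$ has probability at least $2/3$ under $p$. By (∗) with the roles exchanged, it has probability at most $1/3$ under $q$. Hence $\int_E(L(p)-L(q))\,d\nu\ge1/3$. Since $\nu(E)\le1/\zeta$, Cauchy–Schwarz completes the proof. □

### 6.2. Proof of Theorem 4

Let $\eta:=\zeta/(300n^2)$ and $r:=\lceil e^{1+\pi/\eta}\rceil$. For an $n$-element set $x\subseteq[N]$, let $\Phi(x)$ be the average of $w(\cdot\mid x^n)$ over its orderings. The *pattern* of two disjoint $n$-sets is the way they interleave.

Color each $2n$-set by listing, for every pattern, the value $\langle\Phi(x),\Phi(x')\rangle\in[0,1]$ of the corresponding split, rounded down to a multiple of $\eta$. This uses at most $(2/\eta)^{4^n}$ colors.

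By Erdős & Rado (1952), a coloring of $2n$-sets with $\chi$ colors has a homogeneous set of size $t$ once $N$ exceeds an exponential tower of height $2n$ whose top entry is polynomial in $t$ and $\chi$. Suppose that $\log^*N\ge3n+\log^*(1/\varepsilon)+C$ for a large absolute constant $C$. Then there is a homogeneous set $B$ of size $2r+2n$. For disjoint $x,x'\subseteq B$ with pattern $\omega$, the inner product is within $\eta$ of a number $c_\omega\in[0,1]$.

**All patterns look alike** We use a quantitative form of the stability of Hilbert space (Krivine & Maurey, 1981). Suppose that in $\omega$ an element of $x$ immediately precedes an element of $x'$, and that $\omega'$ exchanges the two. Fix the other $2n-2$ elements in $B$, leaving room at this position for $a_1<b_1<\dots<a_r<b_r$.

Let $u_i$ be $\Phi(x)$ with $a_i$ as its free element, and let $v_j$ be $\Phi(x')$ with $b_j$ as its free element. The pattern is $\omega$ when $i<j$ and $\omega'$ when $i>j$. By Hilbert's inequality,
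$$\pi r\ge\Big|\sum_{i<j}\frac{\langle u_i,v_j\rangle-\langle u_j,v_i\rangle}{j-i}\Big|\ge\big(|c_\omega-c_{\omega'}|-2\eta\big)\,r(\log r-1).$$
Thus $|c_\omega-c_{\omega'}|\le3\eta$. Any two patterns differ by at most $n^2$ exchanges. So all inner products of disjoint $n$-subsets of $B$ are within $(3n^2+1)\eta$ of one number $c$.

**Summary** Let $p$ and $q$ be uniform on the lower and upper halves of $B$. Two independent samples, each from $p$ or $q$, consist of $2n$ distinct points except with probability at most $2n^2/r\le2n^2\eta$. Hence $\langle L(p),L(p)\rangle$, $\langle L(p),L(q)\rangle$ and $\langle L(q),L(q)\rangle$ are all within $6n^2\eta$ of $c$. It follows that
$$\|L(p)-L(q)\|^2\le24n^2\eta<\zeta/9,$$
contradicting Lemma 6. □

## 7. General Set Systems

Let $\mathcal F$ be a countable family of subsets of a countable domain. Its *Littlestone dimension* is the supremum of the depths of complete binary trees, with points at the internal nodes, in which the turns along each path agree with membership in some set of $\mathcal F$.

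**Theorem 5.** *The following are equivalent.*

1. *For every $\alpha>0$, some compressor with a finite sample size is universal for all models, with $d_{\mathcal F}$-error $\alpha$.*
2. *$\mathcal F$ has finite Littlestone dimension.*

### 7.1. Necessity

If the dimension is infinite, then for every $N$ there are points $x_1,\dots,x_N$ and sets $F_1,\dots,F_N\in\mathcal F$ such that $x_i\in F_j$ exactly when $i\le j$. This is a theorem of Shelah; see Alon et al. (2019).

Identify these points with $[N]$. If $p,q$ are separated and $\|q'-q\|_1\le1/2$, then $d_{\mathcal F}(p,q')\ge3/4$. A universal compressor with error $1/2$ would therefore satisfy (∗) with $\varepsilon=1/2$ for every $N$. Section 6 rules this out.

### 7.2. Sufficiency

We use two results on differential privacy.

**(a)** If $\mathcal F$ has finite Littlestone dimension and $\alpha>0$, then for arbitrarily large $n_0$ there is a $(1/2,n_0^{-3})$-differentially private algorithm on $n_0$ points that, with probability at least $0.99$, estimates the empirical masses of all $F\in\mathcal F$ within $\alpha$. This follows from Ghazi et al. (2021, Corollary 1.2), whose sample size is polynomial in $\log(1/\delta)$.

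**(b)** Let $Y$ be the output of a $(1/2,\delta)$-differentially private algorithm on an i.i.d. sample $Z$ of size $n_0$, with $\delta<1/2$, and let $Z'$ be an independent copy of $Z$. Then for every event $E$,
$$\Pr((Z,Y)\in E)\le2^{\mathcal O(n_0)}\Pr((Z',Y)\in E)+e^{-\Omega(n_0)}+\mathcal O(n_0\sqrt\delta)$$
(Rogers et al., 2016, Theorem 3.1).

Run the algorithm in (a) on the first $n_0$ of $n$ observations. Fix an enumeration of the finitely supported rational distributions. Let $Y$ be the first one that agrees with all the estimates within $\alpha$, or a default distribution if there is none.

With probability at least $0.99$, $Y$ is within $2\alpha$ of the empirical distribution of those $n_0$ points. The VC dimension is at most the Littlestone dimension. So for large $n_0$ and all $n\ge n_0$, we have $d_{\mathcal F}(Y,\hat p)\le4\alpha$ with probability at least $0.9$.

The event $\{(z,y):w(y\mid z)>m\,w_p(y)\}$ has probability at most $1/m$ under $(Z',Y)$. By (b), for large $n_0$ boundedness holds with $\gamma=0.1$ and $m=2^{\mathcal O(n_0)}$, which does not depend on $n$.

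Finally, choose $n$ so large that concentration at radius $4\alpha$ holds with failure probability $0.1/m$. Theorem 1 gives a universal compressor with error $16\alpha$. □

## Conclusion

Choosing the summary before the model has a definite cost for maximum likelihood. For structured distributions over domains of size between $s/\varepsilon$ and $2^{\mathrm{poly}(1/\varepsilon)}$, it is a factor of order $\log^{3/2}(1/\varepsilon)$ in the sample size. For general set systems, it is finite exactly when the Littlestone dimension is.

Our guarantees are at constant confidence and do not address computation. The lower bounds use the $\varepsilon$-slack in the definition of a structured model. We leave open the case of exact crossing number, and the joint dependence on $N$ and $\varepsilon$ for larger domains.
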